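# The Price of a Tie: Reinforcement Learning with Logarithmic Regret and Finitely Many Policy Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often an episodic Reinforcement Learning (RL) agent must change its policy in order to have gap-dependent logarithmic regret. For classes of bounded eluder dimension, the known switching bounds grow with the number $T$ of interactions. We show that only ties between optimal actions can force this growth. In both the model-free and the model-based setting, an algorithm that does not know the gap $\Delta$ has logarithmic regret and makes $O(dH\log(2H/\Delta)+d_{\rm tie}\log T)$ switches. Here $H$ is the planning horizon, $d$ is the eluder dimension, and $d_{\rm tie}$ is the dimension of the part of the MDP that optimal play reaches at or after a tie. Without such ties, the agent eventually stops switching for good. We also give a trade-off between regret and switches, and a lower bound that matches both of its terms up to a universal constant. Finally, for nondegenerate tabular MDPs we identify the leading constant on each instance: it is one less than the number of optimal policies needed to cover optimal play.

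## 1 Introduction

An RL agent learns to act in an unknown environment by deploying policies and observing the results. Its *regret* is the reward that it loses while learning, and its *switching cost* is the number of times that it replaces the deployed policy. When the state space is large, both should depend on the complexity of an approximating function class and not on the number of states.

Velegkas, Yang and Karbasi (2022) showed that both costs can be polylogarithmic in $T$ for classes of bounded eluder dimension, provided that every suboptimal action is worse than the best one by at least $\Delta$. The gap has an unequal role in their theorems. It reduces the regret from $\sqrt T$ to $\mathrm{polylog}(T)/\Delta$, but it does not appear in the switching bound. They also note that the expected regret must grow like $\log T$, but give no such statement for switches. This suggests the following question:

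*In an MDP with a gap, does an agent with logarithmic regret have to keep switching?*

The answer depends on something that the gap ignores, namely whether a state has more than one optimal action. We prove three results.

* **An upper bound (Theorem 3.1).** For any $\gamma\ge2$, our algorithm has regret $O(\gamma dH^4\log(4H\mathcal N/\delta)/\Delta)$ with probability $1-\delta$, where $\mathcal N$ is a covering number. Its switching cost is
$$O\Big(dH\big(1+\log_\gamma(H/\Delta)\big)+d_{\rm tie}\big(1+\log_\gamma T\big)\Big).$$
If optimal play meets no tie, this does not depend on $T$, $\mathcal N$ or $\delta$.
* **A matching lower bound (Theorem 3.3).** Both terms are necessary, including the base of the logarithms, once $\gamma$ exceeds a fixed polynomial in $d$, $H$ and $\log T$.
* **The constant on each instance (Theorem 3.5).** On a nondegenerate tabular MDP, a regret guarantee of $R/\Delta$ costs $(\chi-1+o(1))\log T/\log R$ switches when $\log\log T\ll\log R\ll\log T$. Here $\chi$ is the size of a smallest cover of optimal play by optimal policies.

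As in Velegkas et al., deployed policies are deterministic. Our results are statistical, and we do not claim computational efficiency.

### 1.1 Related Work

**RL with limited adaptivity.** Bai et al. (2019) initiated the study of switching cost in RL. For general function classes, Kong et al. (2021) and Velegkas et al. (2022) use $O(dH\log(T\mathcal N/\delta)\log^2T)$ switches. Xiong et al. (2023) reduce this to $O(dH\log T)$, and Zhao et al. (2023) obtain $\widetilde O(dH)$, with hidden factors that grow with $T$. Tabular $\sqrt T$ regret costs $\Theta(H|\mathcal S||\mathcal A|\log\log T)$ switches (Qiao et al., 2022). The closest gap-dependent switching bound is the tabular one of Zheng et al. (2024). It treats optimal and suboptimal actions separately, but keeps a term $H^2|\mathcal S|\log T$ even when optimal actions are unique. To our knowledge, Theorem 3.1 is the first switching bound for these classes that is independent of $T$.

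**Bandits with limited adaptivity.** With a unique best arm, phased elimination ends after $O(\log(1/\Delta))$ phases (Auer and Ortner, 2010). Geometric schedules and their optimality are studied by Perchet et al. (2016), Gao et al. (2019), and Simchi-Levi and Xu (2019), where a round among $k$ arms costs $k-1$ switches. These are the bandit precedents of our results. In an MDP, the agent cannot sample a state at will, and arbitrarily rare states may remain unresolved at any given time.

**Gap-dependent regret.** Logarithmic bounds are known for tabular and linear MDPs (Simchowitz and Jamieson, 2019; He et al., 2021). Constant bounds at fixed confidence are known for linear MDPs (Papini et al., 2021; Zhang et al., 2024). Xu et al. (2021) show that multiple optimal actions affect tabular regret.

**Ideas that we use.** Our confidence sets come from Jin et al. (2021) and Ayoub et al. (2020). The update rule is a version of the cumulative-uncertainty rule of Zhao et al. (2023). Collecting feedback only when several actions remain plausible is the principle of selective sampling, as in Sekhari et al. (2023). Discarding small widths in the analysis follows the clipping idea of Simchowitz and Jamieson (2019). The chain in our lower bound is a standard way to embed a bandit in an MDP (Domingues et al., 2021; Qiao et al., 2022).

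## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. For a finite sequence of points $Z$, let $\|f\|_Z^2=\sum_{x\in Z}f(x)^2$. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The letters $C,c$ denote positive constants, which are universal except in Appendix C.

### 2.2 Episodic Markov Decision Processes

An MDP $M=(\mathcal S,\mathcal A,P,r,H,s_1)$ has kernels $P_h$, deterministic rewards $r_h\in[0,1]$ and a fixed initial state. To avoid measurability issues, we take $\mathcal S$ countable and $\mathcal A$ finite. Their sizes do not enter Theorem 3.1.

A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. Its value functions are $V_h^\pi,Q_h^\pi$, and the optimal ones are $V_h^*,Q_h^*$. Put $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Telescoping the Bellman equations expresses the *loss* of a policy as
$$\ell_M(\pi):=V_1^*(s_1)-V_1^\pi(s_1)=\mathbb E_\pi\sum_{h=1}^H\mathrm{gap}_h(s_h,a_h).$$
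A policy is *optimal* if its loss is zero. The agent deploys $\pi^k$ in episode $k\in[K]$. We set $T=KH$ and $\mathrm{Regret}(K)=\sum_k\ell_M(\pi^k)$.

**Definition 2.1.** The *gap* $\Delta=\Delta(M)$ is the smaller of $1$ and the infimum of the positive values of $\mathrm{gap}_h(s,a)$. We assume that $\Delta>0$.

**Definition 2.2.** A trajectory from $s_1$ is *optimal* if its transitions have positive probability and its actions have zero gap. A state is *tied* at step $h$ if at least two actions have zero gap there. The *tie region* $\mathcal T_h$ consists of the pairs $(s_h,a_h)$ on optimal trajectories that meet a tied state at some step $j\le h$.

We say that $\pi$ *uses* the triple $(h,s,a)$ if it visits $(s,a)$ at step $h$ with positive probability.

### 2.3 Model-Free Assumption

The agent is given classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. Let $\mathcal F_{H+1}=\{0\}$ and $V_f(s)=\min\{H,\max_af(s,a)\}$.

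**Assumption 2.3.** For all $h\in[H]$ and $f\in\mathcal F_{h+1}$, we have $r_h+P_hV_f\in\mathcal F_h$.

This is weaker than the assumption of Velegkas et al., which requires the backup of every bounded function to be in the class.

### 2.4 Model-Based Assumption

**Assumption 2.4.** The rewards are known, and each $P_h$ lies in a known family $\mathcal P_h$ of probability kernels.

In this setting, $\mathcal F_h$ consists of the functions $f_{P'}(s,a,V)=P'V(s,a)$ for $P'\in\mathcal P_h$, where $V$ ranges over the maps $\mathcal S\to\{0,H\}$. Velegkas et al. allow signed kernels and all bounded $V$. Our restrictions keep the true model and can only decrease the eluder dimension.

A *point* is an element of the domain of $\mathcal F_h$. In the two settings, we say that the point $(s,a)$ or $(s,a,V)$ lies *over* the pair $(s,a)$.

### 2.5 Complexity Measure: Eluder Dimension

**Definition 2.5** (Russo and Van Roy, 2013). A point $x$ is *$\varepsilon$-independent* of $Z$ if some $f,f'\in\mathcal F$ satisfy $\|f-f'\|_Z\le\varepsilon<|f(x)-f'(x)|$. The dimension $\dim_E(\mathcal F,\varepsilon;X)$ is the greatest length of a sequence in $X$ in which, for a common $\varepsilon'\ge\varepsilon$, every point is $\varepsilon'$-independent of the earlier ones. We omit $X$ when it is the whole domain.

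Let $X_h$ be the set of points over $\mathcal T_h$, and define
$$d(\varepsilon)=\max\big\{1,\max_h\dim_E(\mathcal F_h,\varepsilon)\big\},\qquad d_{\rm tie}=\sum_{h=1}^H\dim_E(\mathcal F_h,K^{-1/2};X_h).$$
Thus $d_{\rm tie}\le Hd(K^{-1/2})$, and $d_{\rm tie}=0$ if no optimal trajectory meets a tie. We let $\mathcal N(\alpha)$ bound the size of a sup-norm $\alpha$-cover of each $\mathcal F_h$ by its own elements.

### 2.6 Switching Cost

The switching cost is $N_{\rm switch}=\sum_{k<K}\mathbb 1[\pi^k\ne\pi^{k+1}]$. Our lower bounds apply to the following algorithms, which may use internal randomness.

**Definition 2.6.** An algorithm is *$R$-admissible* for a family $\mathcal M$ if $\mathbb E_M[\mathrm{Regret}(K)]\le R/\Delta(M)$ for every $M\in\mathcal M$. The number $R$ may depend on $K$ and $\mathcal M$.

## 3 Overview of the Algorithm and Main Results

The algorithm works in epochs and keeps one policy throughout each epoch. It records only some of the transitions that it sees. A *record* at step $h$ consists of a point $x_i$, a reward $r_i$ and a next state $s_i'$. Let $Z_h$ be the sequence of recorded points at step $h$, and set
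$$\beta=100H^2\log\big(4H\mathcal N(1/K)/\delta\big).$$

The two settings differ in the set $\mathcal Q$ of plausible Q-functions.

* **Model-free.** Let $L_h(f,f')=\sum_i(f(x_i)-r_i-V_{f'}(s_i'))^2$. Then $\mathcal Q$ contains the sequences $(f_h)\in\prod_h\mathcal F_h$ with $L_h(f_h,f_{h+1})\le\inf_{g\in\mathcal F_h}L_h(g,f_{h+1})+\beta/4$ for all $h$.
* **Model-based.** For $x_i=(s_i,a_i,V_i)$, let $L_h(f)=\sum_i(f(x_i)-V_i(s_i'))^2$. Then $\mathcal Q$ contains the optimal Q-functions of the models with $P_h'\in\mathcal P_h$ and $L_h(f_{P'_h})\le\inf_{g\in\mathcal F_h}L_h(g)+\beta/4$ for all $h$.

In both cases $\mathcal Q$ is nonempty. The *width* of a point is
$$w_h(x)=\sup\big\{|f(x)-f'(x)|:\ f,f'\in\mathcal F_h,\ \|f-f'\|_{Z_h}^2\le\beta\big\}.$$
Choose a point $x_h(s,a)$ over $(s,a)$ whose width is at least half the supremum over all such points, and put $b_h(s,a)=w_h(x_h(s,a))$.

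**Algorithm 1 (parameters $K,\delta,\gamma$).** At the start of each epoch:

1. Compute $\mathcal Q$, $x_h$ and $b_h$ from the existing records. Set $G_h=0$ for all $h$.
2. Let $\overline Q_h$ and $\underline Q_h$ be the pointwise supremum and infimum over $\mathcal Q$. Set $W_h=\overline Q_h-\underline Q_h$, $\overline V_h=\max_a\overline Q_h$ and $\underline V_h=\max_a\underline Q_h$. All of these vanish at step $H+1$.
3. Define the *candidate actions* $A_h(s)=\{a:\overline Q_h(s,a)\ge\underline V_h(s)\}$ and the policy
$$\pi_h(s)\in\arg\max_{a\in A_h(s)}\big\{\overline Q_h(s,a)+W_h(s,a)/H\big\}.$$

In each episode of the epoch:

4. Run $\pi$. Let $\tau$ be the first step with $|A_h(s_h)|\ge2$, or $\infty$ if there is none.
5. For each $h\ge\tau$, record $(x_h(s_h,a_h),r_h(s_h,a_h),s_{h+1})$ and add $b_h(s_h,a_h)^2$ to $G_h$.
6. If $\max_hG_h\ge\gamma\beta$, end the epoch.

### 3.1 Upper Bound

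**Theorem 3.1.** *Suppose that Assumption 2.3 or Assumption 2.4 holds. Let $\gamma\ge2$, $\delta\in(0,1)$ and $d=d(\Delta/(88H^2))$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le\frac{C\gamma dH^4\log(4H\mathcal N(1/K)/\delta)}{\Delta},$$
$$N_{\rm switch}\le C\,dH\big(1+\log_\gamma(H/\Delta)\big)+C\,d_{\rm tie}\big(1+\log_\gamma T\big).$$
*On the same event, if no optimal trajectory meets a tie, then at most $C\gamma dH^4\beta/\Delta^2$ episodes produce a record. On every run, $N_{\rm switch}\le CHd(K^{-1/2})(1+\log_\gamma T)$.*

For $\gamma=2$, the regret bound also replaces the factor $d^2H^5$ of Velegkas et al. by $dH^4$, and needs no cover of $\mathcal S\times\mathcal A$. The next corollary removes $K$ altogether.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that no optimal trajectory meets a tie and that $\log\mathcal N(\alpha)\le p\log(H/\alpha)$ for all $\alpha\le1/2$, where $p\ge1$. Let $\iota=\log(8dpH/(\delta\Delta))$. There is an algorithm, not given $\Delta$, that with probability at least $1-\delta$ has total regret $O(dpH^4\iota\log\iota/\Delta)$ and makes $O(dH\log(2H/\Delta)\log\iota)$ switches over infinitely many episodes.*

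### 3.2 Lower Bound

**Theorem 3.3.** *Let $m,H\ge2$ and $1\le q<m(H-1)$ be integers. Let $R\ge2$, $0<\Delta\le2^{-10}$ and $K\ge R/\Delta^2$. There is a family $\mathcal M$, satisfying each of Assumptions 2.3 and 2.4 with $d(\varepsilon)\le3(m+1)$ for all $\varepsilon$, and an MDP $M\in\mathcal M$ of gap $\Delta$, with the following properties.*

*If $q=1$, no optimal trajectory of $M$ meets a tie. If $q\ge2$, then $q\le d_{\rm tie}\le6q$. In both cases, every $R$-admissible algorithm satisfies*
$$\mathbb E_M[N_{\rm switch}]\ge c\,mH\big(1+\log_R(1/\Delta)\big)+c\,d_{\rm tie}\big(1+\log_RK\big).$$

**Remark 3.4.** This family has $\log\mathcal N(1/K)=O(m\log T)$. With $\delta=1/T$, Algorithm 1 is therefore $\gamma R_0$-admissible for $R_0=Cm^2H^4\log T$. If $R\ge R_0^2$, take $\gamma=R/R_0\ge\max\{\sqrt R,H\}$. Theorems 3.1 and 3.3 then agree up to a universal constant. This range includes regret bounds that are polylogarithmic in $T$.

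### 3.3 The Leading Constant in Tabular MDPs

On a particular MDP, one policy may test many ties at once. Let $\chi(M)$ be the smallest size of a nonempty set of optimal policies that together use every triple $(h,s,a)$ with $h<H$ on an optimal trajectory. We call such a set a *cover*. We call $M$ *nondegenerate* if, for each of these triples, $V^*_{h+1}$ has positive variance under $P_h(\cdot|s,a)$.

**Theorem 3.5.** *Fix finite $\mathcal S,\mathcal A$, together with $H,r,s_1$, and let $\mathcal M$ contain all choices of kernels. Let $R=R(K)$ satisfy $R\ge\log^4K$ and $\log R=o(\log K)$. The following hold as $K\to\infty$, with $o(1)$ terms that may depend on $M$.*

*(a) If $M$ is nondegenerate, every $R$-admissible algorithm has*
$$\mathbb E_M[N_{\rm switch}]\ge(\chi(M)-1-o(1))\frac{\log K}{\log R}.$$

*(b) For all large $K$, there is an $R$-admissible algorithm that on every $M\in\mathcal M$ has*
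$$\mathbb E_M[N_{\rm switch}]\le(\chi(M)-1+o(1))\frac{\log K}{\log(R/\log^3K)}.$$

The leading terms coincide when $\log\log K=o(\log R)$. For $R=\log^aK$, they differ by the factor $a/(a-3)$.

## 4 Proof Sketch of Main Results

An episode produces a record for one of two reasons: a suboptimal action is still a candidate, or the trajectory meets a true tie. We show that the first reason occurs only a bounded number of times.

The term $W_h/H$ in the policy is there for this purpose. Under plain optimism, a candidate with a wide interval may be left unplayed, so its presence says little about the uncertainty of the deployed policy. With the extra term, each candidate's interval is at most $H+1$ times as wide as that of the chosen action. The cost over an episode is only a factor $(1+1/H)^H$. A suboptimal candidate therefore implies large expected widths later in the episode, and those steps are recorded.

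To count epochs, we select at most one record at random from each epoch and extract an eluder sequence. This charges $O(d)$ epochs per step to each factor of $\gamma$ in the squared width. For records of the first kind, widths below order $\Delta/H^2$ contribute only $O(d)$ more epochs per step. Only the tie region requires scales down to $K^{-1/2}$.

For the lower bounds, $t$ observations cannot distinguish a tie from an advantage of order $t^{-1/2}$. Ignoring such an advantage for much more than $Rt$ episodes violates admissibility. The agent must therefore revisit all tied alternatives whenever time grows by a factor of about $R$.

## 5 Conclusion

The switching cost of gap-dependent logarithmic regret has two parts. Separating optimal from suboptimal actions costs a number of switches that is independent of $T$. Confirming ties can cost a further number that is logarithmic in $T$.

The lower bounds rely on deterministic deployed policies. In a bandit, for example, a uniform mixture over the surviving arms changes only when an arm is removed. We leave open an oracle-efficient version of Algorithm 1, and the analogue of $\chi$ for general function classes.

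## A Proof of Theorem 3.1

We use three lemmas, which are proved in Appendix A.1. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$.

**Lemma A.1.** *With probability at least $1-\delta/4$, in every epoch and for every $h$,*
$$r_h+P_h\underline V_{h+1}-2b_h\le\underline Q_h\le Q_h^*\le\overline Q_h\le r_h+P_h\overline V_{h+1}+2b_h.\tag{1}$$

For the policy $\pi$ of an epoch and $\eta\ge0$, define
$$U_h^\eta(s)=\mathbb E_\pi\Big[\sum_{j\ge h}b_j(s_j,a_j)\mathbb 1[b_j(s_j,a_j)>\eta]\ \Big|\ s_h=s\Big].$$
Write $U_h=U_h^0$, so that $U_h\le H\eta+U_h^\eta$.

**Lemma A.2.** *If (1) holds, then $A_h(s)$ contains every optimal action. Moreover,*
$$V_h^*(s)-V_h^\pi(s)\le13U_h(s),\qquad \mathrm{gap}_h(s,a)\le44H\,U_h(s)\quad\text{for all }a\in A_h(s).$$

The *width of a record* is the value of $b_h(s_h,a_h)$ in the epoch when the record was made. It is at most $2H$.

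**Lemma A.3.** *On every run, the following hold for each $h$ and $\eta\in(0,1]$.*

*(a) Among the records at step $h$, the widths that exceed $\eta$ sum to at most $8\gamma\beta d(\eta)/\eta$.*

*(b) Let $I$ be a set of records at step $h$ whose points lie in $X$. The number of epochs in which the squared widths of the records in $I$ sum to at least $\gamma\beta/2$ is at most*
$$8\dim_E(\mathcal F_h,\eta;X)\Big\lceil\log_\gamma\frac{4H^2}{\eta^2}\Big\rceil+\frac{2|I|\eta^2}{\gamma\beta}.$$

*Proof of Theorem 3.1.* Let $\mathbb E_k$ denote expectation given the history before episode $k$. Set $\eta_1=\Delta/(26H)$ and $\eta_2=\Delta/(88H^2)$. Let $Y_k(\eta)$ be the sum of the widths exceeding $\eta$ among the records of episode $k$. Let $D_k$ be the indicator that some $A_h(s_h)$ in episode $k$ contains a suboptimal action.

**Concentration.** We have $0\le Y_k\le2H^2$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence
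$$\exp\Big(\frac1{2H^2}\sum_k\big(\tfrac12\mathbb E_kY_k-Y_k\big)\Big)$$
is a supermartingale. So is $\exp\big(\sum_k(D_k-2\mathbb E_kD_k)\big)$. Apply Ville's inequality to $Y_k(\eta_1)$, $Y_k(\eta_2)$ and $D_k$, each at level $\delta/4$, and use Lemmas A.1 and A.3(a). With probability at least $1-\delta$, we have (1) together with
$$\sum_k\mathbb E_kY_k(\eta)\le2\sum_kY_k(\eta)+\beta\le\frac{17H\gamma\beta d}{\eta}\quad\text{for }\eta\in\{\eta_1,\eta_2\},\tag{2}$$
$$\sum_kD_k\le2\sum_k\mathbb E_kD_k+\log(4/\delta).\tag{3}$$
We work on this event. The conditional estimates below use only that (1) holds for the current epoch, which is determined before the episode starts.

**Regret.** Let $\rho$ be the first step of an episode at which the chosen action is suboptimal. The candidate set at this step also contains an optimal action, so $\rho\ge\tau$. At the state $s_\rho$, Lemma A.2 gives
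$$\Delta\le V_\rho^*-V_\rho^\pi\le13U_\rho\le\Delta/2+13U_\rho^{\eta_1}.$$
It follows that $V_\rho^*-V_\rho^\pi\le26U_\rho^{\eta_1}$ there. The gaps before step $\rho$ vanish, so the Markov property yields
$$\ell_M(\pi^k)=\mathbb E_k\big[\mathbb 1[\rho\le H]\,(V_\rho^*-V_\rho^{\pi^k})(s_\rho)\big]\le26\,\mathbb E_kY_k(\eta_1).$$
Summing and using (2) gives $\mathrm{Regret}(K)\le C\gamma dH^2\beta/\Delta$.

**Episodes with a suboptimal candidate.** Let $\nu$ be the first step with a suboptimal candidate. Again $\nu\ge\tau$. At the state $s_\nu$, Lemma A.2 gives
$$\Delta\le44HU_\nu\le\Delta/2+44HU_\nu^{\eta_2},$$
so $U_\nu^{\eta_2}\ge H\eta_2$. Therefore $\mathbb E_kD_k\le\mathbb E_kY_k(\eta_2)/(H\eta_2)$. By (2) and (3),
$$\sum_kD_k\le35\gamma\beta d/\eta_2^2.\tag{4}$$

Now suppose that $D_k=0$. Then the trajectory is almost surely optimal. If it produces a record, its state at step $\tau$ is tied, so its recorded point at each step $h$ lies in $X_h$. In particular, if no optimal trajectory meets a tie, then (4) bounds the number of episodes that produce a record.

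**Switches.** Every completed epoch has $G_h\ge\gamma\beta$ for some $h$. At least half of this amount comes from the episodes with $D_k=1$, or at least half comes from those with $D_k=0$. We count these two types of epoch for each $h$.

For the first type, apply Lemma A.3(b) on the whole domain with $\eta=\eta_2$. By (4), the count is at most
$$8d\lceil\log_\gamma(4H^2/\eta_2^2)\rceil+70d\le Cd\big(1+\log_\gamma(H/\Delta)\big).$$

For the second type, take $X=X_h$ and $\eta=K^{-1/2}$. The last term in the lemma is less than $1$, and the other is an integer. The count is thus at most
$$8\dim_E(\mathcal F_h,K^{-1/2};X_h)\lceil\log_\gamma(4H^2K)\rceil.$$

Summing over $h$ proves the switching bound. The bound that holds on every run follows by applying Lemma A.3(b) to all records, with $\eta=K^{-1/2}$. $\square$

*Proof of Corollary 3.2.* The proof of Theorem 3.1, including its lemmas, uses $K$ only as a bound on the number of episodes that produce a record. All its concentration bounds are uniform in time.

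For $j=1,2,\dots$, run Algorithm 1 from scratch with parameters $K_j=2^{2^j}$, $\delta_j=\delta2^{-j}$ and $\gamma=2$, until $K_j$ episodes have produced a record. With probability at least $1-\delta$, the conclusions of the theorem hold in all runs. Run $j$ then has at most $CdpH^6\log(HK_j/\delta)/\Delta^2$ such episodes, which is less than $K_j$ once $\log K_j\ge C\iota$.

Hence there are $O(\log\iota)$ runs, each with $\log K_j=O(\iota)$, and the last one never ends. Adding their bounds, with one extra switch per restart, gives the result. $\square$

### A.1 Supporting Lemmas: Theorem 3.1

*Proof of Lemma A.1.* Consider first the model-free setting. Fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, and put $f^\circ=r_h+P_hV_{f'}$. For record $i$, let
$$u_i=f(x_i)-f^\circ(x_i),\qquad\xi_i=V_{f'}(s_i')-P_hV_{f'}(x_i).$$
The decision to record is determined before $s_i'$ is drawn. So $\xi_i$ is conditionally centered and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\big(H^{-2}\sum_i(2u_i\xi_i-u_i^2/2)\big)$ is a supermartingale.

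Apply Ville's inequality to all $h$ and all $f,f'$ in the $(1/K)$-covers. Passing from arbitrary functions to their representatives changes $u_i$ and $\xi_i$ by at most $2/K$ each. Since $|u_i|,|\xi_i|\le2H$, each summand changes by at most $20H/K$. Thus, with probability at least $1-\delta/4$, at all times and for all $h,f,f'$,
$$\sum_i(2u_i\xi_i-u_i^2/2)\le H^2\log\big(4H\mathcal N(1/K)^2/\delta\big)+20H\le\beta/4.$$
Expanding the squares shows that this is equivalent to
$$L_h(f,f')-L_h(f^\circ,f')\ge\tfrac12\|f-f^\circ\|_{Z_h}^2-\beta/4.\tag{5}$$

Assumption 2.3 gives $Q_h^*\in\mathcal F_h$ by backward induction, and then (5) gives $Q^*\in\mathcal Q$. For any $Q\in\mathcal Q$, apply (5) with $f=Q_h$ and $f'=Q_{h+1}$. Since $f^\circ\in\mathcal F_h$, its left side is at most $\beta/4$. Hence $\|Q_h-f^\circ\|_{Z_h}^2\le\beta$, and so
$$|Q_h-r_h-P_hV_{Q_{h+1}}|\le2b_h.\tag{6}$$

In the model-based setting, repeat the argument with $f^\circ=f_{P_h}$ and $\xi_i=V_i(s_i')-f^\circ(x_i)$. It shows that the true model is retained and that every retained kernel satisfies $\|f_{P_h'}-f_{P_h}\|_{Z_h}^2\le\beta$. Over all $V:\mathcal S\to[0,H]$, the quantity $|(P_h'-P_h)V(s,a)|$ is maximized by a $\{0,H\}$-valued function. It is therefore at most $2b_h(s,a)$, and (6) holds again.

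In both settings $\underline V_{h+1}\le V^*_{h+1}\le H$, so $\underline V_{h+1}\le V_{Q_{h+1}}\le\overline V_{h+1}$. Taking the supremum and the infimum over $Q$ in (6) gives (1). $\square$

*Proof of Lemma A.2.* An optimal action $a$ has $\overline Q_h(s,a)\ge V_h^*(s)\ge\underline V_h(s)$, so it is a candidate.

Write $W_h(s)=W_h(s,\pi_h(s))$. A maximizer of $\overline Q_h(s,\cdot)$ is a candidate, so the choice of $\pi$ gives
$$\overline V_h(s)\le\overline Q_h(s,\pi_h(s))+W_h(s)/H.\tag{7}$$
Hence $\overline V_h(s)-\underline V_h(s)\le(1+1/H)W_h(s)$. Along $\pi$, inequality (1) now yields $W_h\le4b_h+(1+1/H)P_hW_{h+1}$. Unrolling this gives
$$W_h(s)\le4eU_h(s)\le11U_h(s).$$

By (7) and (1), again along $\pi$,
$$\overline V_h-V_h^\pi\le W_h/H+2b_h+P_h(\overline V_{h+1}-V_{h+1}^\pi).$$
Unroll this inequality and use $\mathbb E_\pi[U_j(s_j)\mid s_h=s]\le U_h(s)$ for $j\ge h$. We obtain $V_h^*-V_h^\pi\le13U_h$.

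Finally, let $a$ be a candidate. Then $\overline Q_h(s,a)\ge\underline V_h(s)\ge\underline Q_h(s,\pi_h(s))$. By the choice of $\pi$,
$$\frac{W_h(s,a)}H\le\overline Q_h(s,\pi_h(s))+\frac{W_h(s)}H-\overline Q_h(s,a)\le\Big(1+\frac1H\Big)W_h(s).$$
Consequently,
$$\mathrm{gap}_h(s,a)\le\overline V_h(s)-\underline Q_h(s,a)\le\overline V_h(s)-\underline V_h(s)+W_h(s,a)\le4HW_h(s)\le44HU_h(s).\qquad\square$$

*Proof of Lemma A.3.* Fix the run, the step $h$, and a set $I$ of records with points in $X$. Let $n_j(\sigma)$ count the records of $I$ in epoch $j$ whose width exceeds $\sigma$. Put $u_j(\sigma)=n_j(\sigma)\sigma^2/(2\beta)$. We claim that
$$\sum_j\min\{1,u_j(\sigma)\}\le2\dim_E(\mathcal F_h,\sigma;X).\tag{8}$$

Independently for each $j$, with probability $\min\{1,u_j(\sigma)\}$, select one of these $n_j(\sigma)$ records uniformly at random. Each record is selected with probability at most $\sigma^2/(2\beta)$.

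For each such record $i$, the definition of width provides a difference $g_i$ of two functions in $\mathcal F_h$ with two properties: $|g_i(x_i)|>\sigma$, and $g_i^2$ sums to at most $\beta$ over all records of earlier epochs. Given that $i$ is selected, the sum of $g_i^2$ over the earlier selected records has mean at most $\sigma^2/2$. By Markov's inequality, it is at most $\sigma^2$ with probability at least $1/2$. Keep $i$ in that case.

Each kept point is $\sigma$-independent of the earlier kept points, so there are at most $\dim_E(\mathcal F_h,\sigma;X)$ of them. Their expected number is at least half the left side of (8). This proves the claim.

(a) Let $I$ contain all records at step $h$. The squared widths in one epoch sum to at most $\gamma\beta+4H^2\le2\gamma\beta$. Hence $u_j(\sigma)\le\gamma$, and so $u_j(\sigma)\le\gamma\min\{1,u_j(\sigma)\}$. By (8), for $\sigma\ge\eta$,
$$n(\sigma):=\sum_jn_j(\sigma)\le4\gamma\beta d(\eta)/\sigma^2.$$
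The required sum equals $\eta n(\eta)+\int_\eta^\infty n(\sigma)\,d\sigma$, which is at most $8\gamma\beta d(\eta)/\eta$.

(b) Let $L=\lceil\log_\gamma(4H^2/\eta^2)\rceil$ and $\sigma_l^2=\gamma^l\eta^2$. Every width $b\le2H$ satisfies
$$b^2\le\eta^2+\gamma\sum_{l=0}^{L-1}\sigma_l^2\,\mathbb 1[b>\sigma_l].$$
Let $I_j$ be the part of $I$ in epoch $j$. If its squared widths sum to at least $\gamma\beta/2$, then
$$1\le\frac{2|I_j|\eta^2}{\gamma\beta}+4\sum_{l=0}^{L-1}u_j(\sigma_l).$$
This remains true when every $u_j(\sigma_l)$ is replaced by $\min\{1,u_j(\sigma_l)\}$. Summing over these epochs and applying (8) for each $l$ completes the proof. $\square$

## B Proof of Theorem 3.3

For a triple $z$, let $N_z(t)$ count the episodes $k\le t$ whose policy uses $z$.

**Lemma B.1.** *Let $M,M'\in\mathcal M$ differ only in the next-state distribution at $z$, where the KL divergence from $M$ to $M'$ is at most $\kappa$. Suppose that every policy that does not use $z$ has loss at least $\lambda>0$ in $M'$. Then, for integers $0\le u<t\le K$, every $R$-admissible algorithm satisfies*
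$$\Pr_M[N_z(t)\le u]\le\sqrt{u\kappa/2}+\frac{R}{\Delta(M')\,\lambda\,(t-u)}.$$

*Proof.* The same policies use $z$ in the two MDPs. Draw the successive outcomes at $z$ in advance. The event is decided before the $(u+1)$-st episode that uses $z$ is played. It therefore depends only on the first $u$ outcomes and on randomness that has the same law in both MDPs. By Pinsker's inequality, its two probabilities differ by at most $\sqrt{u\kappa/2}$. In $M'$, the event forces regret at least $\lambda(t-u)$, and Markov's inequality gives the second term. $\square$

*Proof of Theorem 3.3.* **The family.** The states are $s_1,+,-$, and the actions are $0,\dots,m$. The states $\pm$ are absorbing. At $s_1$ and a step $h<H$, action $0$ stays at $s_1$. Action $i\ge1$ moves to $+$ with probability $1/2+2\theta_{h,i}$ and to $-$ otherwise, where $\theta_{h,i}\in[0,1/8]$. At step $H$, every state stays put. We call the $n=m(H-1)$ triples $(h,s_1,i)$ with $h<H$ and $i\ge1$ *arms*.

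Before step $H$, the reward is $1$ for every action at $s_1$ and for action $0$ at $\pm$. At step $H$, set $r_H(+,0)=1$ and $r_H(-,0)=1/2$. All other rewards are zero. The following facts are immediate.

* Each policy uses at most one arm.
* The best value attainable with the arm $(h,s_1,i)$ is $H-1/4+\theta_{h,i}$. With no arm, it is $H-1$.
* Every positive gap is at least $1/2$ or is a difference of two coordinates of $\theta$.
* Changing one coordinate by $\varepsilon$ gives KL divergence at most $(2\varepsilon)^2/(3/16)\le32\varepsilon^2$.

For Assumption 2.3, take all functions $\mathcal S\times\mathcal A\to[0,H+1]$. An eluder sequence cannot repeat a pair, so the dimension is at most $3(m+1)$. For Assumption 2.4, take the kernels above. A difference of two functions vanishes off the arms, and on an arm it equals $2(\theta_{h,i}-\theta'_{h,i})v$ with $v\in\{0,\pm H\}$. An eluder sequence cannot repeat an arm, so the dimension is at most $m$.

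**The instance.** In $M$, the last $q$ arms in lexicographic order have parameter $\Delta$, and the others have parameter $0$. Its gap is $\Delta$. If $q=1$, no optimal trajectory meets a tie. If $q\ge2$, the tie region contains the $q$ best arms. It is nonempty at no more than $q+1$ steps and has at most three other pairs per step. Since the parameters of the arms vary independently, $q\le d_{\rm tie}\le6q$ in both settings.

**Every arm is used.** Fix an arm $z$, and obtain $M'$ by raising its parameter to $1/8$. Then $\Delta(M')\ge\Delta$, and we may take $\lambda=1/16$. Lemma B.1 with $u=0$ and $t=K$ shows that $z$ is used with probability at least $3/4$. Hence
$$\mathbb E_M[N_{\rm switch}]\ge3n/4-1\ge n/4.\tag{9}$$

Now put
$$\Lambda=\lceil8192R\rceil+1,\qquad K_0=(32\Delta)^{-2},\qquad J=\lfloor\log_\Lambda K\rfloor,\qquad J_0=\lfloor\log_\Lambda K_0\rfloor.$$
For $0\le j<J$, *window $j$* consists of the episodes in $(u,\Lambda u]$, where $u=\Lambda^j$. Let $\varepsilon=1/(32\sqrt u)$. If $\kappa\le32\varepsilon^2$ and $\lambda,\Delta(M')\ge\varepsilon$, then both terms of Lemma B.1 at $t=\Lambda u$ are at most $1/8$. In that case, $z$ is used in the window with probability at least $3/4$.

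**Early windows, $j<J_0$.** Let $M_0$ have $\theta=0$. Apply the preceding estimate to $M_0$ and the MDP obtained from it by raising one arm to $\varepsilon$. Under $M_0$, each arm is used in the window with probability at least $3/4$.

The window ends by time $K_0$. Up to that time, the total variation distance between the histories under $M_0$ and $M$ is at most $\sqrt{16K_0\Delta^2}=1/8$. Under $M$, the expected number of switches inside the window is therefore at least $5n/8-1\ge n/8$.

**Late windows, $j>J_0$.** Suppose that $q\ge2$. Here $\varepsilon<\Delta$. Apply the same estimate to $M$ and the MDP obtained by raising one best arm to $\Delta+\varepsilon$. The expected number of switches inside the window is at least $3q/4-1\ge q/4$.

The windows are disjoint. With $q'=q\,\mathbb 1[q\ge2]$, we obtain
$$\mathbb E_M[N_{\rm switch}]\ge\frac{nJ_0}8+\frac{q'}4\max\{0,J-J_0-1\}.$$
Together with (9) and $q'\le n$, this gives $\mathbb E_M[N_{\rm switch}]\ge c\,n(J_0+1)+c\,q'(J+1)$. Finally, $K_0\ge1/\Delta$, $\log\Lambda\le15\log R$, $n\ge mH/2$ and $q'\ge d_{\rm tie}/6$. The theorem follows. $\square$

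## C Proof of Theorem 3.5

Write $\chi=\chi(M)$, let $\Pi$ be the finite set of policies, and let $Z^*$ be the set of triples on optimal trajectories. Constants may depend on $M$, except in the proof of admissibility.

*Proof of part (a).* Fix $z=(h,s,a)\in Z^*$ with $h<H$, and put $v=V_{h+1}^*-P_hV_{h+1}^*(s,a)$. For $\varepsilon\le1/(2H)$, let $M^\varepsilon$ replace the distribution at $z$ by
$$P_h(s'|s,a)\big(1+\varepsilon v(s')\big).$$
Bounding KL by the chi-squared divergence gives $\kappa\le2H^2\varepsilon^2$.

Some policy that is greedy for $Q^*$ at every state visits $z$ with probability $p>0$. Its value in $M^\varepsilon$ increases by $p\varepsilon P_h(v^2)(s,a)$, which is positive by nondegeneracy. Policies that do not use $z$ keep their values. We may therefore take $\lambda=c\varepsilon$ in Lemma B.1.

Every policy's Q-function is affine in $\varepsilon$, and $\Pi$ is finite. On some interval $[0,\varepsilon_0]$, each gap of $M^\varepsilon$ is thus a nonnegative affine function of $\varepsilon$. Hence $\Delta(M^\varepsilon)\ge c\varepsilon$ for all small $\varepsilon$.

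Let $\omega=\log R$ and $\Lambda=\lceil R\omega^2\rceil$. Consider the windows $(t,\Lambda t]\subseteq[K]$ with $t=\lceil R\omega\rceil\Lambda^j$, $j\ge0$. There are $(1-o(1))\log K/\log R$ of them. With $\varepsilon=(\omega t)^{-1/2}$, Lemma B.1 gives
$$\Pr_M[N_z(\Lambda t)\le2t]\le\sqrt{2H^2/\omega}+\frac{CR\omega}{\Lambda-2}=o(1).$$

Every nonoptimal policy has loss at least $c$ in $M$, so the expected number of episodes with such a policy is at most $CR$. This number is less than $t$ with probability $1-O(1/\omega)$.

Take a union bound over $z$. With probability $1-o(1)$, uniformly over the windows, each $z$ is used in more than $t$ episodes of the window, and at least one of these has an optimal policy. The window then contains a cover, and hence at least $\chi-1$ switches. Summing over the windows proves (a). $\square$

*Proof of part (b).* **The algorithm.** Let $\widehat P$ be the empirical kernel and $n_z$ the number of visits to $z$. The confidence set $\mathcal C$ contains the MDPs whose kernels satisfy
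$$\Big(\sqrt{P'(s'|z)}-\sqrt{\widehat P(s'|z)}\Big)^2\le\frac{3\log K}{n_z}$$
for all $s'$ and all visited $z$. For Bernoulli laws, the KL divergence is at least $(\sqrt{\hat p}-\sqrt p)^2$. The Chernoff bound and a union bound therefore show that $M$ always lies in $\mathcal C$, except with probability $2H|\mathcal S|^2|\mathcal A|/K^2$.

Put $\Gamma=R/\log^3K$ and $n_1=\lceil\log^2K\rceil$. The algorithm has three stages.

1. Play each policy $n_1$ times in a row. Let $\widehat\Pi$ contain the policies whose value in the empirical MDP is within $(\log K)^{-1/4}$ of the best. Choose a smallest nonempty subset of $\widehat\Pi$ that uses, in the empirical MDP, every triple with $h<H$ that $\widehat\Pi$ uses. Let $\hat\chi$ be its size.
2. If $\hat\chi=1$, play the chosen policy. Otherwise, cycle through the chosen policies in blocks of length $\lceil g^j\rceil$, $j=0,1,\dots$, where $g=\Gamma^{1/(\hat\chi-1)}$. Before episode $t$ of this stage, check that the scheduled policy $\pi$ satisfies
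$$\Delta(M')\,\ell_{M'}(\pi)\le\frac{R}{8t\log K}\quad\text{for all }M'\in\mathcal C.\tag{10}$$
3. If (10) ever fails, run Algorithm 1 from scratch for the remaining episodes. Use the class of all functions $\mathcal S\times\mathcal A\to[0,H+1]$, with $\gamma=R/\log^2K$ and $\delta=1/T$.

**Admissibility.** The following bounds hold for all large $K$, uniformly over $\mathcal M$. Stage 1 has regret at most $H|\Pi|n_1\le R/4$. If $M$ always lies in $\mathcal C$, then (10) bounds the regret of Stage 2 by $R/(4\Delta)$, and the complementary event contributes at most $1$ in expectation. By Theorem 3.1, Stage 3 has expected regret $O(\gamma\log K/\Delta)\le R/(4\Delta)$. The total is at most $R/\Delta$.

**The schedule.** Fix $M$. Let $\mathcal G$ be the event that $M$ always lies in $\mathcal C$ and that, for all $n\ge n_1$, the first $n$ plays of each policy visit each triple that it uses at least $cn$ times. Chernoff bounds give $\Pr[\mathcal G]=1-o(1)$. We work on $\mathcal G$, with $K$ large.

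After Stage 1, the empirical kernel has error $O((\log K)^{-1/2})$ and the correct support at every reachable triple. Thus $\widehat\Pi$ is exactly the set of optimal policies, and the chosen policies form a cover of size $\chi$.

We claim that before episode $t$ of Stage 2, each chosen policy has been played at least $\max\{n_1,t/(6\Gamma)\}$ times. This is clear if $\chi=1$. Otherwise $g\ge2$. Suppose that the episode lies in block $j$, so that $t\le4g^j$.

* Each policy other than the current one has had at least $g^{j-\chi+1}=g^j/\Gamma$ plays.
* If $t'$ episodes of the block have passed, the current policy has had at least $g^{j-1}/\Gamma+t'$ plays, while $t\le4g^{j-1}+t'+1$.

When a policy has had no earlier block, its plays in Stage 1 give these bounds. The claim follows.

**The check never fails on $\mathcal G$.** Put $\varepsilon^2=\log K/\max\{n_1,t/\Gamma\}$, and take $M'\in\mathcal C$. Primes denote quantities in $M'$. By the claim, $|\sqrt{P'}-\sqrt P|\le C\varepsilon$ at every triple of $Z^*$ with $h<H$. This difference is also $o(1)$ at every triple reachable in $M$.

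By backward induction, $|Q'^*-Q^*|=o(1)$ on all reachable triples. Hence, at a reachable state, every action that is optimal in $M'$ is optimal in $M$. The set $Z^*$ contains all optimal actions at its states and at their successors in $M$. A second backward induction therefore gives $|Q'^*-Q^*|\le C\varepsilon$ on $Z^*$, and $|V'^*-V^*|\le C\varepsilon$ at its states. In particular, $\mathrm{gap}'\le C\varepsilon$ on $Z^*$. Since each gap is zero or at least $\Delta(M')$,
$$\Delta(M')\,\mathrm{gap}'\le(\mathrm{gap}')^2\le C\varepsilon^2\quad\text{on }Z^*.$$

In $M'$, the scheduled policy stays in $Z^*$ unless it takes a transition that has probability zero in $M$. This happens with probability at most $C\varepsilon^2$. Writing the loss as an expected sum of gaps and using $\Delta(M')\le1$, we get
$$\Delta(M')\,\ell_{M'}(\pi)\le C\varepsilon^2\le\frac{CR}{t\log^2K}.$$
For large $K$, this implies (10).

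**Counting switches.** On $\mathcal G$, Stage 3 is never entered, so
$$N_{\rm switch}\le|\Pi|+1+(\chi-1)\frac{\log K}{\log\Gamma}.$$
On every run, $N_{\rm switch}=O(\log K/\log\Gamma)$, by $\hat\chi\le|\Pi|$ and the last assertion of Theorem 3.1. Since $\Pr[\mathcal G]=1-o(1)$ and $\log K/\log\Gamma\to\infty$, part (b) follows. $\square$
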